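\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\Est}{\textsc{Est}}
\newcommand{\Solve}{\textsc{Solve}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{Trading Conditioning for Dimension under Strong Growth:\\ A Sharp $\exp\sqrt{2\ln\kappa\ln d}$ Law for Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
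\maketitle

\begin{abstract}
The strong growth condition, which bounds the variance of a stochastic gradient by a multiple of its squared mean, is a standard noise model in machine learning. Under it, accelerated SGD minimizes a loss with condition number $\kappa$ using order $\sqrt\kappa$ gradients, as if there were no noise. With exact gradients in dimension $d$, however, cutting-plane methods need only $O(d\ln\kappa)$. This paper determines how much of that gain survives the noise. We show that the optimal number of stochastic gradients is
$\exp\big((1+o(1))\sqrt{2\ln\kappa\ln d}\big)$
whenever $(\ln\kappa)^{\omega(1)}\le d\le\kappa^{o(1)}$, and that it is $d^{\sqrt{2q}+O(1)}$ when $\kappa=d^q$. The upper bound comes from a recursive cutting-plane method whose batch size grows by a factor of about $d$ at each level. The lower bound holds for all randomized algorithms, already under isotropic Gaussian noise. Thus (1) the dependence on $\kappa$ can be made smaller than any power, but (2) it cannot be made polylogarithmic at a polynomial cost in $d$.
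\end{abstract}

\section{Introduction}
In over-parameterized learning, the noise of a stochastic gradient often shrinks together with the gradient. This behavior is modeled by the \emph{strong growth condition} (SGC), also called \emph{multiplicative noise}: the variance of the estimate at $x$ is at most $\sigma^2\norm{\nabla f(x)}^2$~\cite{polyak,schmidt}. Under the SGC, the classical first-order methods keep their noiseless rates. On a smooth and strongly convex loss with condition number $\kappa$, stochastic gradient descent (SGD) converges linearly, and its accelerated variants need $O((1+\sigma^2)\sqrt\kappa\ln(1/\epsilon))$ gradients to reach accuracy $\epsilon$~\cite{vaswani,agnes}.

The factor $\sqrt\kappa$ is optimal when the dimension $d$ is unrestricted. For badly conditioned problems of moderate dimension, the noiseless benchmark is instead the $O(d\ln\kappa)$ bound of cutting-plane methods~\cite{ny}. To our knowledge, no method has improved on the power $\sqrt\kappa$ under the SGC at a polynomial cost in $d$, and no lower bound has excluded the full noiseless rate. This leaves an exponential gap in the dependence on $\kappa$, and we ask: \emph{\textbf{How many stochastic gradients does an ill-conditioned problem require under strong growth?}}

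We answer this question, including the leading constant in the exponent. Our contributions are as follows.

\paragraph{1. A sub-polynomial dependence on the condition number.}
A single reliable cut can require a batch of order $\kappa$ (Section~\ref{sec:obstacle}). We avoid this cost by nesting $k$ cutting-plane methods (Section~\ref{sec:upper}). The inner levels only choose \emph{where} to measure a gradient, and each level takes its own measurement there. A level can therefore spend as many samples on a measurement as it spent on finding the location. With about $d^k$ gradients, the method handles a condition number of about $d\cdot d^2\cdots d^{k-1}$.

\paragraph{2. A matching lower bound.}
We construct a random convex loss with $k$ levels in which each step on one level requires solving the previous levels again (Section~\ref{sec:lower}). To match the algorithm, the scales of the levels must be so close that the total query budget suffices to average away the noise separating them. A global indistinguishability argument is then unavailable. We prove instead that averaging has to be paid for afresh in each small region of the space.

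\paragraph{3. The trade-off between conditioning and dimension.}
The two bounds hold at every noise level $\sigma\le1$. For constant noise they give the following law (Section~\ref{sec:tradeoff}).

\begin{informal}[Informal]
Fix $\sigma>0$, and let $T^*$ be the optimal number of stochastic gradients needed to divide the distance to the minimizer by ten. If $(\ln\kappa)^{\omega(1)}\le d\le\kappa^{o(1)}$, then
\[
\ln T^*=(1+o(1))\sqrt{2\ln\kappa\,\ln d}.
\]
\end{informal}
When $\kappa=d^q$, we obtain $T^*=d^{\sqrt{2q}+O(1)}$, whereas the guarantee of accelerated SGD is $d^{q/2}$.

\subsection*{Closely related prior works}
The best upper bounds we know under the SGC are the dimension-free ones of Vaswani et al.~\cite{vaswani} and Gupta et al.~\cite{agnes}. A parallel literature studies gradient methods under deterministic relative errors~\cite{kornilov,vasin,vasin26}, with complexities that are again polynomial in $\kappa$. Cutting-plane methods tolerate additive errors~\cite{gladin}, but reducing multiplicative noise to that case by batching brings back a factor $\kappa$. Lower bounds inherited from exact gradients cannot exceed $O(d\ln\kappa)$. Appendix~\ref{app:related} gives the origin of the tools we use.

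\section{Problem Setting and Background}
We minimize a differentiable loss $f:\R^d\to\R$, with $d\ge2$, from a starting point $x_0$. The norm $\norm{\cdot}$ is Euclidean, and $C$ denotes a sufficiently large absolute constant.

\begin{assumption}[Smoothness and convexity]\label{a:smooth}
The function $f$ is convex, has a minimizer $x^*$, and is $L$-smooth, i.e., $\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Strong convexity]\label{a:strong}
The function $f$ is $\mu$-strongly convex, and $\kappa:=L/\mu\ge3$.
\end{assumption}
\begin{assumption}[Strong growth]\label{a:sgc}
A query at $x$ returns a vector $g$, drawn with fresh randomness, such that
\[
\E[g]=\nabla f(x)\qquad\text{and}\qquad\E\norm{g-\nabla f(x)}^2\le\sigma^2\norm{\nabla f(x)}^2.
\]
\end{assumption}
The basic example is the \emph{Gaussian oracle} $g=\nabla f(x)+\sigma\norm{\nabla f(x)}Z/\sqrt d$, with $Z\sim\mathcal N(0,I_d)$.

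\paragraph{Oracle model.} An algorithm knows $d,L,\mu,\sigma$. It may be randomized and may query arbitrary points adaptively. As in~\cite{vaswani,agnes}, it observes stochastic gradients and no function values. We count queries only.

\begin{definition}[Complexity]
$T^*(d,\kappa,\sigma)$ is the least $T$ for which some algorithm with $T$ queries returns a point $x$ satisfying $\norm{x-x^*}\le\norm{x_0-x^*}/10$ with probability at least $2/3$, for every $x_0$ and every loss and oracle obeying Assumptions~\ref{a:smooth}--\ref{a:sgc}.
\end{definition}

For $\sigma\in(0,1]$, our bounds are expressed through the \emph{critical depth} $k_*>0$, defined by
\begin{equation}\label{eq:kstar}
d^{\,k_*^2/2}\,\sigma^{-2k_*}=\kappa,\qquad\text{i.e.,}\qquad k_*=\sqrt{a^2+2\log_d\kappa}-a\quad\text{with }a=\log_d(\sigma^{-2}).
\end{equation}

\subsection{Batching and Robust Aggregation}
Given vectors $v_1,\dots,v_n$, the \emph{majority rule}~\cite{ny,hsu} returns the $v_i$ that is the center of the smallest ball containing more than half of them.

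\begin{lemma}\label{lem:est}
If more than half of the $v_i$ are within distance $r$ of a vector $v$, then the majority rule returns a vector within $3r$ of $v$. Consequently, under Assumption~\ref{a:sgc} and for $\beta\le1/2$, there is a procedure $\Est(x,\rho)$ that uses $O((1+\sigma^2/\rho^2)\ln(1/\beta))$ queries and, with probability at least $1-\beta$, returns $g$ with
\begin{equation}\label{eq:est}
\norm{g-\nabla f(x)}\le\rho\norm{\nabla f(x)}.
\end{equation}
\end{lemma}

\subsection{Approximate Proximal Points}
The proximal point of $y$ with step $t$ solves $x+t\nabla f(x)=y$. We use a relative error criterion of the kind introduced by Solodov and Svaiter~\cite{solodov}.

\begin{definition}[$(t,\eta)$-proximal point]
A point $x$ is a $(t,\eta)$-proximal point of $y$ if
\[
\norm{x+t\nabla f(x)-y}\le\eta\,t\norm{\nabla f(x)}.
\]
\end{definition}

\section{Combining Cutting Planes and Multiplicative Noise}
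Algorithm~\ref{algo} computes approximate proximal points with increasing steps $t_0<\dots<t_k$. Level $j$ runs the center-of-gravity method and calls level $j-1$ before each measurement.

\begin{algorithm}[htb]
\small
\textbf{Setup:} Given a depth $k$, let $\eta_j=7^{j-k}/2$, $K_j=7d^{j-1}/\sigma^2$, $t_0=\eta_0/(4L)$ and $t_j=(1+K_j)t_{j-1}$. The output is $\Solve_k(x_0)$.

\medskip
$\Solve_0(y)$: return $y-t_0\,\Est(y,\eta_0/4)$.

\medskip
$\Solve_j(y)$ for $j\ge1$: let $\eta=\eta_{j-1}$, $K=K_j$, $s=Kt_{j-1}$, $\tau=\eta^2/(200K^4)$ and $Q=\lceil3d\ln(1/\tau)\rceil$. Write $g(u)$ for a fresh call to $\Est\big(\Solve_{j-1}(u),\,\eta/\sqrt K\big)$.

1. Set $R=2s\norm{g(y)}$. If $R=0$, return $y$. Otherwise let $B_0$ be the ball of center $y$ and radius $R$.

2. For $i=1,\dots,Q$, let $u_i$ be the centroid of $B_{i-1}$, and set
\[a_i=g(u_i)+(u_i-y)/s,\qquad B_i=\{u\in B_{i-1}:\ip{a_i}{u_i-u}\ge0\}.\]

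3. Choose convex weights $(\alpha_i)$ minimizing $\max_{u\in B_0}\sum_i\alpha_i\ip{a_i}{u_i-u}$, and set $\bar u=\sum_i\alpha_iu_i$.

4. Return $\Solve_{j-1}(\bar u)$.
\caption{Recursive cutting planes with graded batches}\label{algo}
\end{algorithm}

\subsection{Why Batching Alone Is Not Enough}\label{sec:obstacle}
Consider $f(x)=(\kappa x_1^2+x_2^2)/2$ at $x=(\kappa^{-1/2},1)$. The exact cut keeps the minimizer, since $\ip{\nabla f(x)}{x-x^*}=2$. The Gaussian oracle perturbs this inner product by order $\sigma\sqrt\kappa$. Unless the batch size is of order $\sigma^2\kappa$, the cut discards $x^*$ with probability close to $1/2$.

Proximal subproblems are better conditioned, but they do not inherit the SGC. At the minimizer of a subproblem its gradient vanishes, while the noise, which scales with $\nabla f$, does not. We therefore only ask that cuts be correct outside a neighborhood of this minimizer, whose size is set by the batch. Guerraoui et al.~\cite{guerraoui} use this relaxation of a variance-to-norm condition for private Byzantine-resilient SGD. Inequality~(\ref{eq:cut}) below is a version of it for cuts.

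\subsection{Convergence Guarantee}\label{sec:upper}
The key property is that a level multiplies the step by $1+K_j$ and the error by only $7$. In particular, the accuracy required of the inner levels does not depend on $K_j$.

\begin{proposition}\label{prop:level}
Suppose that Assumption~\ref{a:smooth} holds, that $\sigma\in(0,1]$, and that every call to $\Est$ satisfies~(\ref{eq:est}). Then, for $0\le j\le k$, $\Solve_j(y)$ returns a $(t_j,\eta_j)$-proximal point of $y$.
\end{proposition}

\begin{theorem}\label{thm:upper}
Let $\sigma\in(0,1]$, $k\ge1$ and $\beta\in(0,1/2]$. Under Assumptions~\ref{a:smooth} and~\ref{a:sgc}, Algorithm~\ref{algo} uses at most $\big(Cd\ln(d^k/\sigma)\big)^{k+1}\ln(1/\beta)$ queries, and with probability at least $1-\beta$ its output satisfies
\[
\norm{\nabla f(x)}\le\frac{16\,\sigma^{2k}L\norm{x_0-x^*}}{d^{k(k-1)/2}},\qquad
f(x)-f(x^*)\le\frac{32\,\sigma^{2k}L\norm{x_0-x^*}^2}{d^{k(k-1)/2}}.
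\]
In particular, $T^*(d,\kappa,\sigma)\le\big(Cd\ln(d\kappa)\big)^{k_*+7}$.
\end{theorem}

\subsection{A Matching Lower Bound}\label{sec:lower}
No algorithm can improve the exponent $k_*$ by more than an additive constant, up to the lower-order factors in the base.

\begin{theorem}\label{thm:lower}
Let $\sigma\in(0,1]$, $\kappa\ge3$ and $d\ge C\ln\kappa$. Then
\[
T^*(d,\kappa,\sigma)\ge\Big(\frac{d}{3k_*}\Big)^{k_*-C}.
\]
This holds even for algorithms that only have to work with the Gaussian oracle.
\end{theorem}

The hard loss splits the coordinates into $k$ blocks, from the steepest to the flattest. Block $j$ must match a random target that varies rapidly with the flatter blocks. Finding this target requires observing its gradient at about $d/k$ well-separated locations. At each location the algorithm can either match all steeper blocks, or average away the noise they create. The scales are chosen so that the second option is no cheaper than the first.

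\subsection{Quantifying the Trade-off between Conditioning and Dimension}\label{sec:tradeoff}
\begin{corollary}\label{cor}
Fix any $\sigma>0$. The following assertions hold.
\begin{enumerate}
\item If $\ln d/\ln\ln\kappa\to\infty$ and $\ln d/\ln\kappa\to0$, then $\ln T^*=(1+o(1))\sqrt{2\ln\kappa\ln d}$.
\item If $\kappa=d^q$ with $q>0$ fixed, then $|\log_dT^*-\sqrt{2q}|\le C$ for all large $d$.
\item $T^*$ is not bounded by any polynomial in $d$ and $\ln\kappa$.
\end{enumerate}
\end{corollary}

\textbf{Impact of the batch schedule.} Take $\sigma=1$ and ignore lower-order factors. A batch of size $b$ lets a level absorb a factor $b$ of the condition number. With the same batch at all levels, the cost is $\kappa^{1/k}d^k$, whose minimum is $\exp(2\sqrt{\ln\kappa\ln d})$. However, level $j$ measures only $d^{k-j+1}$ times, so it can use batches of size $d^{j-1}$ within a total budget of $d^k$. This lowers the constant from $2$ to $\sqrt2$, which Theorem~\ref{thm:lower} shows to be optimal.

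\begin{remark}
Without strong convexity, the same law governs the cost of reaching $f(x)-f(x^*)\le\epsilon L\norm{x_0-x^*}^2$, with $1/\epsilon$ in place of $\kappa$. The upper bound is part of Theorem~\ref{thm:upper}. For the lower bound, such a guarantee divides the distance to $x^*$ by ten when $\kappa=1/(200\epsilon)$.
\end{remark}

\section{Conclusion \& Open Problems}
We have determined how conditioning can be traded for dimension under the strong growth condition. Multiplicative noise costs gradient methods only a constant factor, but it raises the cutting-plane complexity from $O(d\ln\kappa)$ to about $\exp\sqrt{2\ln\kappa\ln d}$. Two questions remain.
\begin{enumerate}[leftmargin=0.5cm]
\item \emph{The boundary regimes.} Our bounds leave a factor $d^{O(1)}$ undetermined, with a large constant that we did not optimize. They therefore do not locate the exact dimension below which accelerated SGD stops being optimal. They also do not give the leading constant when $d$ is at most polylogarithmic in $\kappa$.
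\item \emph{Computation.} Our results concern queries, and Algorithm~\ref{algo} computes centroids. It would be useful to obtain a comparable gain with iterations as cheap as those of a quasi-Newton method.
\end{enumerate}

\appendix
\section{Related Work}\label{app:related}
\paragraph{Proximal and cutting-plane methods.} Solving proximal subproblems inexactly is a classical way to improve conditioning~\cite{solodov,catalyst}, and Devolder et al.~\cite{devolder} treat a gradient taken at a shifted point as an inexact oracle. Step~3 of Algorithm~\ref{algo} is an accuracy certificate in the sense of Nemirovski et al.~\cite{nor}. Blanchard et al.~\cite{bzj} nest cutting-plane methods over blocks of coordinates in order to save memory. Our recursion is over proximal step sizes, and each level works in all of $\R^d$.

\paragraph{Lower bounds.} Randomly shifted $\ell_\infty$ norms are standard hard instances~\cite{ny,braun}, and smoothing that preserves locality appears in~\cite{guzman}. Blanchard~\cite{blanchard} uses a hierarchy of nested subproblems to prove memory lower bounds for feasibility problems. The diagonally shifted grids below are a familiar device in computational geometry~\cite{chan}.

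\section{Proofs of the Upper Bound}
\subsection{Technical background}
For $t>0$, the Moreau envelope $\phi(u)=\min_x\{f(x)+\norm{x-u}^2/(2t)\}$ is convex and $(1/t)$-smooth, and $\nabla\phi(x+t\nabla f(x))=\nabla f(x)$ for all $x$. Like every convex $(1/t)$-smooth function, it satisfies
\begin{equation}\label{eq:smooth}
\tfrac t2\norm{\nabla\phi(u)-\nabla\phi(v)}^2\le\phi(u)-\phi(v)-\ip{\nabla\phi(v)}{u-v}\le\tfrac1{2t}\norm{u-v}^2.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Call $v_i$ good if it is within $r$ of $v$. The ball of radius $2r$ around a good vector contains a majority. The selected ball thus has radius at most $2r$ and contains a good vector, which proves the first claim. By Chebyshev's inequality, the mean of $\lceil36\sigma^2/\rho^2\rceil$ answers is within $\rho\norm{\nabla f(x)}/3$ of $\nabla f(x)$ with probability at least $3/4$. Apply the rule to $\lceil8\ln(1/\beta)\rceil$ such means and use Hoeffding's inequality.
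\end{proof}

\begin{lemma}[Certificate, cf.~\cite{nor}]\label{lem:cert}
Whatever the vectors $a_i$, the weights of Step~3 satisfy
$\max_{u\in B_0}\sum_i\alpha_i\ip{a_i}{u_i-u}\le2\tau R\max_i\norm{a_i}$.
\end{lemma}
\begin{proof}
The claim is trivial if some $a_i=0$. Otherwise, each cut through the centroid keeps at most a fraction $1-1/e$ of the volume~\cite{grunbaum}, so $\mathrm{vol}(B_Q)<\tau^d\mathrm{vol}(B_0)$. For each $u\in B_0$, the set $(1-\tau)u+\tau B_0\subseteq B_0$ therefore contains a point $u'$ with $\ip{a_i}{u_i-u'}<0$ for some $i$. Since $\norm{u-u'}\le2\tau R$, we get $\min_i\ip{a_i}{u_i-u}\le2\tau R\max_i\norm{a_i}$. The minimax theorem concludes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:level}}
\begin{proof}
For $j=0$, let $x=y-t_0g$ be the output. Then $\norm{\nabla f(x)-\nabla f(y)}\le Lt_0\norm g\le0.26\,\eta_0\norm{\nabla f(y)}$. Hence $\norm{\nabla f(x)-g}\le0.51\,\eta_0\norm{\nabla f(y)}\le\eta_0\norm{\nabla f(x)}$, which is the claim.

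Let $j\ge1$ and assume the claim for $j-1$. Write $t=t_{j-1}$, so that $s=Kt\ge t$, $t_j=t+s$ and $\eta\le1/10$. Let $\phi$ be the Moreau envelope with step $t$, and set
\[
\Phi(u)=\phi(u)+\norm{u-y}^2/(2s).
\]
Let $\hat u$ minimize $\Phi$, and put $\hat p=\nabla\phi(\hat u)=(y-\hat u)/s$ and $G=\norm{\hat p}$. Monotonicity and Lipschitz continuity of $\nabla\phi$ give $G\le\norm{\nabla\phi(y)}\le2KG$.

\textbf{1. One cut.} Consider a call $g=g(u)$. Let $x$ be the point returned by $\Solve_{j-1}(u)$, let $p=\nabla f(x)$, and let $u'=x+tp$. Then
\begin{equation}\label{eq:inner}
p=\nabla\phi(u'),\quad\norm{u'-u}\le\eta t\norm p,\quad\norm{p-\nabla\phi(u)}\le\eta\norm p,\quad\norm{g-p}\le\tfrac{\eta}{\sqrt K}\norm p.
\end{equation}
Applying the two sides of~(\ref{eq:smooth}) with $v=u'$, we obtain
\[
\phi(u)-\phi(\hat u)\le\ip p{u-\hat u}+\tfrac12\eta^2t\norm p^2-\tfrac t2\norm{p-\hat p}^2.
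\]
The quadratic part of $\Phi(u)-\Phi(\hat u)$ equals $\ip{(u-y)/s}{u-\hat u}-\norm{u-\hat u}^2/(2s)$. By Young's inequality and $s=Kt$,
\[
\ip{p-g}{u-\hat u}\le\tfrac12\eta^2t\norm p^2+\norm{u-\hat u}^2/(2s).
\]
We add these three relations and use $\norm p^2\le2G^2+2\norm{p-\hat p}^2$. With $a=g+(u-y)/s$, this yields
\begin{equation}\label{eq:cut}
\Phi(u)-\Phi(\hat u)\le\ip a{u-\hat u}+2\eta^2tG^2.
\end{equation}
Thus the cut keeps $\hat u$ unless $u$ is already $2\eta^2tG^2$-optimal.

\textbf{2. The averaged point.} By~(\ref{eq:inner}), $\norm{g(u)}$ and $\norm{\nabla\phi(u)}$ are within a factor $11/9$ of each other. If $R=0$, then~(\ref{eq:inner}) at $u=y$ gives $p=0$ and $x=y$, so $y$ is a valid output. Otherwise,
\[
sG\le s\norm{\nabla\phi(y)}\le R\le5KsG.
\]
Hence $\hat u\in B_0$, and $\norm{a_i}\le\frac{11}9(R/s+R/t)+R/s\le4R/t$. Convexity, (\ref{eq:cut}) and Lemma~\ref{lem:cert} now give
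\[
\Phi(\bar u)-\Phi(\hat u)\le2\eta^2tG^2+8\tau R^2/t\le2\eta^2tG^2+200\tau K^4tG^2=3\eta^2tG^2.
\]
As $\Phi$ is $(2/t)$-smooth, $\norm{\nabla\Phi(\bar u)}\le\sqrt{12}\,\eta G$. By~(\ref{eq:smooth}), we also have $\frac t2\norm{\nabla\phi(\bar u)-\hat p}^2\le\Phi(\bar u)-\Phi(\hat u)$, so $\norm{\nabla\phi(\bar u)}\ge(1-\sqrt6\,\eta)G\ge3G/4$.

\textbf{3. The output.} Let $x=\Solve_{j-1}(\bar u)$ and $p=\nabla f(x)$. As in~(\ref{eq:inner}), $\norm{p-\nabla\phi(\bar u)}\le\eta\norm p$, whence $\norm p\ge2G/3$. Finally,
\[
x+(t+s)p-y=(x+tp-\bar u)+s\big(p-\nabla\phi(\bar u)\big)+s\nabla\Phi(\bar u).
\]
The right-hand side has norm at most $\eta\big(t+s+\frac32\sqrt{12}\,s\big)\norm p\le7\eta(t+s)\norm p=\eta_jt_j\norm p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $M\ge d$ be the largest value of $Q+2$ over all levels, so that $M=O(d\ln(d^k/\sigma))$. Level $j$ is invoked at most $M^{k-j}$ times. Level $0$ thus calls $\Est$ at most $M^k$ times, with $\sigma^2/\rho^2=O(49^k)$. Level $j\ge1$ calls it at most $M^{k-j+1}$ times, with $\sigma^2/\rho^2=O(49^kd^{j-1})$. Give each call failure probability $\beta/((k+1)M^k)$. By Lemma~\ref{lem:est}, the number of queries is
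\[
O\Big((k+1)\,49^kM^k\ln\frac{(k+1)M^k}\beta\Big)\le\big(Cd\ln(d^k/\sigma)\big)^{k+1}\ln(1/\beta).
\]
With probability at least $1-\beta$ all calls succeed, and the output $x$ is a $(t_k,1/2)$-proximal point of $x_0$. Let $p=\nabla f(x)$ and $D=\norm{x_0-x^*}$. Since $\ip p{x-x^*}\ge0$,
\[
\max\{t_k\norm p,\norm{x-x^*}\}\le\norm{t_kp+x-x^*}\le D+t_k\norm p/2.
\]
Hence $\norm p\le2D/t_k$ and $\norm{x-x^*}\le2D$, and by convexity $f(x)-f(x^*)\le4D^2/t_k$. Both guarantees follow from $t_k\ge t_0\prod_jK_j=d^{k(k-1)/2}\sigma^{-2k}/(8L)$.

For the bound on $T^*$, suppose first that $\sigma\ge\kappa^{-1/2}$, and take $k=\lceil k_*\rceil+5$ and $\beta=1/3$. Then $k(k-1)/2\ge k_*^2/2+8$, so $d^{k(k-1)/2}\sigma^{-2k}\ge2^8\kappa$ and $\norm{x-x^*}\le\norm p/\mu\le D/10$. Moreover, $k_*\ln d\le\sqrt{2\ln\kappa\ln d}$ gives $\ln(d^k/\sigma)=O(\ln(d\kappa))$. If $\sigma<\kappa^{-1/2}$, run the algorithm with $\kappa^{-1/2}$ in place of $\sigma$, for which the same choice gives $k=6$.
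\end{proof}

\section{Proofs of the Lower Bound and of the Trade-off}
Under the hypotheses of Theorem~\ref{thm:lower}, $d$ exceeds any absolute constant we need, and $k_*^2\le2\ln\kappa\le d/12$. In particular $d/(3k_*)\ge\sqrt d$. Since $T^*\ge1$, we may assume $k_*\ge177$. By scaling, we take $\mu=1$ and $L=\kappa$. Set
\[
k=\lfloor k_*\rfloor-176,\quad m=\lfloor d/k\rfloor\ge12k,\quad N=\lfloor m/2\rfloor\ge\frac d{3k},\quad P=d^5,\quad\delta=\frac1P,\quad\Lambda=P^5.
\]

\subsection{The hard loss}
\paragraph{A smoothed maximum.} Let $h(r)=\max_{\norm p_1\le1}\{\ip pr-\frac\delta2\norm p^2\}$. This function is convex and $(1/\delta)$-smooth, with $h(0)=0$ and $h(r)\ge\norm r_\infty-\delta/2$. Its gradient is the maximizer, which has the form $p_i=\mathrm{sign}(r_i)(|r_i|-\nu)_+/\delta$ for some $\nu\ge0$. Since $|p_i|\le1$, we have $\nu\ge\norm r_\infty-\delta$. Let $r_A$ denote $r$ with the coordinates outside $A$ set to zero. It follows that
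\begin{equation}\label{eq:local}
\nabla h(r)=\nabla h(r_A)\text{ is supported on }A,\quad\text{whenever }A\supseteq\{i:|r_i|>\norm r_\infty-\delta\}.
\end{equation}

\paragraph{Random targets.} For $v=0,\dots,d$, grid $v$ is the partition of $\R^d$ into unit cubes with corners in $\mathbb Z^d+\frac v{d+1}(1,\dots,1)$. The \emph{depth} of a point in a cube is its $\ell_\infty$ distance to the complement of the cube. Every point has depth at least $\frac1{2(d+1)}$ in a cube of some grid, because each of its $d$ coordinates rules out at most one of the $d+1$ grids.

Fix a $1$-periodic $C^2$ function $\omega:\R\to[0,1]$ that vanishes near the integers, equals $1$ at distance at least $\frac1{2(d+1)}$ from them, and has $|\omega'|=O(d)$ and $|\omega''|=O(d^2)$. For a cube $c$ of grid $v$, let $\chi_c(y)=\mathbf 1\{y\in c\}\prod_{l=1}^d\omega(y_l-\frac v{d+1})$. For each $i\in\{1,\dots,d\}$, define
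\[
\theta_i(y)=\sum_c\xi_{i,c}\,\chi_c(y),
\]
where $c$ ranges over the cubes of all grids and the $\xi_{i,c}$ are independent and uniform on $[0,1]$. At any point, at most $d+1$ terms are nonzero. Each has gradient $O(d^{3/2})$ and Hessian $O(d^3)$, so
\[
|\theta_i|\le P,\qquad\norm{\nabla\theta_i}\le P,\qquad\norm{\nabla^2\theta_i}_{\rm op}\le P.
\]
For each fixed $y$, some $\chi_c(y)$ equals $1$. Hence $\theta_i(y)$ has a density bounded by $1$.

\paragraph{The levels.} Partition the coordinates into blocks $I_1,\dots,I_k$ of size at least $m$. Define scales by $\lambda_k=1$ and $\lambda_{j-1}=\lambda_j\Lambda^3d^{j/2}/\sigma$. For $x\in\R^d$, let $w_i=\lambda_jx_i$ for $i\in I_j$, and let $w_{>j}\in\R^d$ be $w$ with blocks $1,\dots,j$ set to zero. Put $y_j(x)=\Lambda^{-j}w_{>j}$ for $0\le j\le k$. For $1\le j\le k$, put
\[
r^{(j)}(x)=\big(\Lambda^{-j}w_i-\theta_i(y_j(x))\big)_{i\in I_j},\qquad H_j(x)=\Lambda^{3j}h\big(r^{(j)}(x)\big).
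\]
The loss is
\[
f(x)=\sum_{j=1}^k\Big(H_j(x)+\frac{\Lambda^j}{2P^2}\norm{w_{I_j}}^2\Big).
\]
We say that $x$ \emph{solves level $j$} if $\norm{r^{(j)}(x)}_\infty\le\delta$. We write $\Delta_j(x,x')=\norm{y_j(x)-y_j(x')}_\infty$. The definitions and $1+\sqrt dP\le P^2$ give
\begin{equation}\label{eq:dist}
\Delta_j(x,x')\le\frac{\Delta_{j-1}(x,x')}\Lambda,\qquad\norm{r^{(j)}(x)-r^{(j)}(x')}_\infty\le\frac{P^2}\Lambda\,\Delta_{j-1}(x,x').
\end{equation}

\begin{lemma}\label{lem:hard}
The following hold for every value of the variables $\xi_{i,c}$.
\begin{enumerate}
\item $f$ is $1$-strongly convex and $\kappa$-smooth, and $\norm{x^*}\le\kappa$.
\item If $\norm{\nabla f(x)}<1$, then $x$ solves every level.
\item If $x$ fails to solve some level $l<j$, then $\norm{\nabla H_j(x)}\le\sigma d^{-j/2}P^{-1}\norm{\nabla f(x)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{1.} We first work in the variable $w$. The function $H_j$ is a maximum over $p$ of functions that are affine in $w_{I_j}$ and whose Hessian in $w_{>j}$ has norm at most $P\Lambda^j$. Hence $H_j+\frac12P\Lambda^j\norm{w_{>j}}^2$ is convex. On block $j$, these corrections have total coefficient $\frac P2\sum_{l<j}\Lambda^l\le\Lambda^j/P^4$. The quadratic term of $f$ exceeds this by at least $1/2$. So $f$ is $1$-strongly convex in $w$, and also in $x$ because $\lambda_j\ge1$.

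As a function of $\Lambda^{-j}w$, the map $r^{(j)}$ has Jacobian of norm at most $P^2$. Thus $H_j$ is smooth in $w$ with constant $\Lambda^j(P^4/\delta+P)\le2\Lambda^{j+1}$. The smoothness constant of $f$ in $x$ is therefore at most
\[
\lambda_1^2\Lambda^{k+2}\le\Lambda^{7k}d^{k(k+1)/2}\sigma^{-2k}\le d^{(k+176)^2/2}\sigma^{-2k}\le\kappa.
\]
Let $G_j=\lambda_j\Lambda^{2j}$, so that $G_{j-1}/G_j=\Lambda d^{j/2}/\sigma$. Since $\norm{\nabla h}_1\le1$ and $H_j$ involves only blocks $j,\dots,k$,
\begin{equation}\label{eq:up}
\norm{\nabla H_j(x)}\le2PG_j.
\end{equation}
Hence $\norm{x^*}\le\norm{\nabla f(0)}\le4PG_1\le\lambda_1^2\Lambda^{k+2}\le\kappa$.

\textbf{2 and 3.} Suppose that $x$ does not solve level $l$. Write $r=r^{(l)}(x)$ and $\theta=(\theta_i(y_l(x)))_{i\in I_l}$. The partial gradient of $f$ with respect to $w_{I_l}$ is
\[
\Lambda^{2l}\big(\nabla h(r)+(r+\theta)/P^2\big)+z,
\]
where $z$ comes from $H_1,\dots,H_{l-1}$ and has norm at most $2P\Lambda^{2l-2}$. By convexity, $\ip{\nabla h(r)}r\ge h(r)\ge\norm r_\infty/2\ge\norm r/(2\sqrt d)$. The component of the partial gradient along $r$ is thus at least
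\[
\Lambda^{2l}\Big(\frac1{2\sqrt d}-\frac{\sqrt d}P-\frac{2P}{\Lambda^2}\Big)\ge\frac{\Lambda^{2l}}d.
\]
So $\norm{\nabla f(x)}\ge G_l/d\ge G_k/d\ge1$, which proves the second claim. If $l<j$, then $G_l\ge G_{j-1}$, and~(\ref{eq:up}) bounds $\norm{\nabla H_j(x)}/\norm{\nabla f(x)}$ by $2Pd\,G_j/G_{j-1}\le\sigma d^{-j/2}/P$.
\end{proof}

\subsection{Every solution is paid for locally}
Queries are counted with multiplicity. A query is \emph{$j$-clear} if it solves levels $1,\dots,j-1$. In particular, every query is $1$-clear.

\begin{lemma}\label{lem:pay}
Run any algorithm with at most $d^k$ queries on the random loss $f$ with the Gaussian oracle. With probability at least $9/10$, the following holds for every $j$ and every query $x$ that solves level $j$. Among the queries $x'$ with $\Delta_j(x,x')\le P$,
\begin{enumerate}[label=(\alph*)]
\item there are at least $N^j$ queries in total, or
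\item there are $N$ queries that are $j$-clear and whose pairwise $\Delta_{j-1}$-distances exceed $4P$.
\end{enumerate}
\end{lemma}
\begin{proof}
We localize a violation to a fixed region, remove the information carried by the queries that are not clear, and then bound what the clear queries reveal.

\textbf{1. Localization.} A \emph{region} is a triple $(j,S,\ell)$, where $j$ is a level, $S$ is a cube of one of the $d+1$ grids dilated by the factor $P$, and $\ell\in\{1,\dots,2N\}$. Let $\Out$ and $\In$ be the sets of points of depth at least $\ell$ and at least $\ell+1$ in $S$, respectively. We say that a query $x$ lies in one of these sets if $y_j(x)$ does, and we write ``clear'' for $j$-clear. A \emph{center} is a clear query in $\In$ whose $\Delta_{j-1}$-distance to every earlier center exceeds $4P$. The region \emph{aborts} at the first query that is
\begin{itemize}
\item the $N^j$-th query in $\Out$, or
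\item a clear query in $\Out\setminus\In$, or
\item the $N$-th center.
\end{itemize}
Let $E$ be the event that the region never aborts and that some query in $\In$ solves level $j$.

Suppose that $x$ solves level $j$ and violates both (a) and (b). Choose a dilated cube $S$ in which $y_j(x)$ has depth at least $P/(2(d+1))\ge2N+1$. Every query in $S$ is within $\Delta_j$-distance $P$ of $x$, so $S$ contains fewer than $N^j$ queries. A maximal $4P$-separated family of clear queries in $S$ has fewer than $N$ members, and the $\Delta_{j-1}$-balls of radius $4P$ around them cover the clear queries in $S$. By~(\ref{eq:dist}), each ball has $\Delta_j$-diameter at most $1$. It therefore meets at most two of the $2N$ shells $\{\ell\le\text{depth}<\ell+1\}$. Some shell contains no clear query, and $E$ occurs for the corresponding region.

Now fix a region. Call $\xi_{i,c}$ \emph{hidden} if $i\in I_j$ and $c$ meets $\In$. Such cubes are contained in $\Out$, so answers to queries outside $\Out$ do not depend on the hidden variables. Whether a given point is clear does not depend on them either. Condition on all other $\xi_{i,c}$, on the coins of the algorithm, and on the run up to the moment it issues its first query in $\Out$. The hidden variables remain independent and uniform. We show that the conditional probability of $E$ is at most $2d^{(k-m)/2}$. From here on, a run is stopped, without an answer, when the region aborts.

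\textbf{2. Masking.} In the \emph{masked run}, each query in $\Out$ that is not clear is answered by the Gaussian oracle with $b'=\nabla f(x)-\nabla H_j(x)$ in place of $b=\nabla f(x)$. These answers do not depend on the hidden variables. By Lemma~\ref{lem:hard}, $b\ne0$ and $\norm{b-b'}\le\gamma\norm b$, where $\gamma=\sigma d^{-j/2}/P$. Write $\norm b^2/\norm{b'}^2=1+\zeta$, so that $|\zeta|\le3\gamma$. A Gaussian integral shows that the likelihood ratio of the true answer to the masked answer has second moment, under the masked law, equal to
\[
(1-\zeta^2)^{-d/2}\exp\Big(\frac{d\norm{b-b'}^2}{(1-\zeta)\sigma^2\norm{b'}^2}\Big)\le\exp\big(11d\gamma^2/\sigma^2\big)\le\exp(d^{-j}).
\]
Fewer than $N^j\le d^j$ answers are masked. By successive conditioning, the likelihood ratio of the whole run, jointly with the hidden variables, has second moment at most $e$. The Cauchy--Schwarz inequality gives
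\begin{equation}\label{eq:cs}
\Pr(E)\le\sqrt{e\Pr\nolimits_{\rm masked}(E)}.
\end{equation}

\textbf{3. Guessing the revealed coordinates.} Fix also the noise vectors $Z$, so that the masked run is a function of the hidden variables. Write $r=r^{(j)}$. For $n\le N-1$, if the $n$-th center exists, let
\[
A_n=\{i\in I_j:|r_i|>\norm r_\infty-3\delta\},\qquad\text{evaluated at that center}.
\]
Label each $i\in I_j$ with the first $n$ such that $i\in A_n$, or with $N$ if there is none.

For a fixed map $\pi:I_j\to\{1,\dots,N\}$, define the \emph{$\pi$-run} as the masked run with one change. At a clear query in $\In$, if $n$ centers have appeared so far (counting the current query), $\nabla H_j$ is computed with $h(r_{\{\pi\le n\}})$ in place of $h(r)$.

If the labeling of the masked run is $\pi$, then the two runs coincide. Indeed, a clear query in $\In$ is within $\Delta_{j-1}$-distance $4P$ of some center $n'\le n$. By~(\ref{eq:dist}), their residuals differ by at most $\delta$ in each coordinate. Every $i$ with $|r_i|>\norm r_\infty-\delta$ at the query thus belongs to $A_{n'}\subseteq\{\pi\le n\}$, and~(\ref{eq:local}) shows that the answers agree.

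We analyze the $\pi$-run by revealing the hidden variables of the groups $\pi^{-1}(1),\dots,\pi^{-1}(N)$ in order. For $n\le N-1$, the existence and the position of the $n$-th center depend only on groups $1,\dots,n-1$. This center lies in $\In$, where the $\theta_i$, $i\in I_j$, involve only hidden variables. Given the earlier groups, its residuals $r_i$ for $i\in\pi^{-1}(n)$ are therefore independent, with densities at most $1$. If group $n$ is nonempty, the labeling can equal $\pi$ only if this center exists and these values $|r_i|$ are within $3\delta$ of each other. That has conditional probability at most $(12\delta)^{|\pi^{-1}(n)|-1}$.

The entire $\pi$-run depends only on groups $1,\dots,N-1$. Given these, each of its at most $d^k$ queries in $\In$ solves level $j$ with probability at most $(2\delta)^{|\pi^{-1}(N)|}$. We multiply these bounds and sum over $\pi$. Using $N\le|I_j|/2$, we obtain
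\[
\Pr\nolimits_{\rm masked}(E)\le N^{|I_j|}\,d^k\,(12\delta)^{|I_j|-N}\le d^k\big(d\sqrt{12\delta}\big)^{|I_j|}\le d^{k-m}.
\]
With~(\ref{eq:cs}), this gives the conditional bound announced in Step~1.

\textbf{4. Union bound.} For each region, $\Pr(E)$ is at most $2d^{(k-m)/2}$ times the probability that some query lies in its set $\Out$. A query lies in the set $\Out$ of at most $k(d+1)\cdot2N\le2d^3$ regions. The sum of $\Pr(E)$ over all regions is thus at most $4d^{k+3+(k-m)/2}$. Since $m\ge12k$, this is at most $4d^{-3/2}\le1/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
On the event of Lemma~\ref{lem:pay}, we claim that every query $x$ solving levels $1,\dots,j$ has at least $N^j$ queries within $\Delta_j$-distance $2P$. For $j=0$, the query $x$ itself suffices. For $j\ge1$, alternative (a) gives the claim directly. Under alternative (b), each of the $N$ clear queries has, by induction, $N^{j-1}$ queries within $\Delta_{j-1}$-distance $2P$. These $N$ families are disjoint, since the clear queries are more than $4P$ apart. By~(\ref{eq:dist}), all of them lie within $\Delta_j$-distance $P+2P/\Lambda\le2P$ of $x$. This proves the claim.

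Consequently, an algorithm with fewer than $N^k$ queries has probability at most $1/10$ of querying a point that solves every level.

Now take an algorithm that divides the distance to $x^*$ by ten with probability $2/3$, using $T$ queries to the Gaussian oracle. The majority rule, applied to $O(\ln\kappa)$ independent runs, multiplies the distance by at most $3/10$, except with probability $1/(2\lceil3\ln\kappa\rceil)$. Start at $0$, repeat this $\lceil3\ln\kappa\rceil$ times, and query the final point $x$. This uses $O(T\ln^2\kappa)\le d^2T$ queries. With probability at least $1/2$, we have $\norm{x-x^*}\le\kappa^{-3}\norm{x^*}$. In that case Lemma~\ref{lem:hard} gives $\norm{\nabla f(x)}\le1/\kappa<1$, so $x$ solves every level. Therefore $d^2T\ge N^k$. Since $N\ge d/(3k_*)\ge\sqrt d$ and $k\ge k_*-177$, we conclude that
\[
T\ge\Big(\frac d{3k_*}\Big)^{k_*-181}.\qedhere
\]
\end{proof}

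\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
For $\sigma>1$, averaging gives $T^*(d,\kappa,1)\le T^*(d,\kappa,\sigma)\le\lceil\sigma^2\rceil T^*(d,\kappa,1)$. We may thus assume $\sigma\le1$. By~(\ref{eq:kstar}), $k_*=\sqrt{2\log_d\kappa}-o(1)$ as $d\to\infty$.

In the first two assertions, $d\ge C\ln\kappa$ eventually, and the bases in Theorems~\ref{thm:upper} and~\ref{thm:lower} are both $d^{1+o(1)}$. Hence $\log_dT^*=(1+o(1))(k_*+O(1))$. The first assertion follows because $k_*\to\infty$, and the second because $k_*\to\sqrt{2q}$. For the third, take $d=\lceil C\ln\kappa\rceil$ and let $\kappa\to\infty$. Then $k_*\to\infty$, and Theorem~\ref{thm:lower} gives $T^*\ge d^{(k_*-C)/2}$, which exceeds every polynomial in $d$ and $\ln\kappa$.
\end{proof}

\end{document}
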